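# Rank-based losses in GARCH models; spectral risk, manipulation and backtesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian quasi-likelihood of a GARCH model also serves as a loss for evaluating variance forecasts. We ask what plays this role for the R-estimators of Liu and Mukherjee. Their central sequence is the gradient of a rank-based loss whose target is a conditional spectral risk measure, such as expected shortfall. These measures are not elicitable, so no loss makes truthful reporting uniquely optimal. We show that the rank loss fails only by a bounded amount. For expected shortfall with tail probability $\tau$, no adaptive forecaster can gain more than $1/\tau$ in total, whatever the horizon, the volatility process and the error distribution. Persistent misreporting costs an amount proportional to the horizon. For general scores we find the exact limit of the largest gain and the strategy that attains it. We also characterize the models with time-varying error distributions in which spectral risk forecasts can be evaluated on their own, and show that the rank loss works in all of them.

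*Keywords:* R-estimation, Expected shortfall, Elicitability, Martingale inequality, Comparative backtesting.

*JEL classification:* C14, C22, C53.

## 1 Introduction

### 1.1 Forecast evaluation based on ranks

Let $X_1,\dots,X_n$ be the negative returns on an asset, and suppose that
$$X_t=\sigma_t\epsilon_t .$$
Here $\sigma_t$ is known at time $t-1$, and the errors are i.i.d. with mean zero and unknown c.d.f. $F$. The leading case is the GARCH$(p,q)$ model, in which $\sigma_t^2=\omega_0+\sum_i\alpha_{0i}X_{t-i}^2+\sum_j\beta_{0j}\sigma_{t-j}^2$.

The Gaussian criterion $\sum_t\{\log v_t+X_t^2/v_t\}$ has two uses. In sample, it defines the quasi-maximum likelihood estimator. Out of sample, under the name QLIKE, it ranks arbitrary variance forecasts (Patton, 2011).

Liu and Mukherjee (2019), henceforth LM, replace its gradient by a rank-based central sequence built from a score function $\varphi$. Their R-estimator fits the rescaled volatility $r_t=\sqrt{c_\varphi}\,\sigma_t$, where $\sqrt{c_\varphi}=\int_0^1\varphi F^{-1}$, and they remove $c_\varphi$ as a nuisance. We ask whether their construction also has the second use.

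It is easy to find a candidate. The central sequence is the gradient of the *rank loss*
$$S_n(e)=\sum_{t=1}^n\log e_t+\sum_{t=1}^n a_{R_t}\frac{X_t}{e_t},\tag{1.1}$$
where the $e_t$ are forecasts, $R_t$ is the rank of $X_t/e_t$, and $a_1\le\dots\le a_n$ are scores generated by $\varphi$. Moreover, $r_t$ is the conditional spectral risk measure of $X_t$ with spectrum $\varphi$ (Acerbi, 2002). A score with a single step gives expected shortfall (ES). So (1.1) appears to evaluate ES forecasts without a Value-at-Risk (VaR) forecast and without knowledge of $F$.

This is in tension with a well-known obstruction. ES is not elicitable (Weber, 2006; Gneiting, 2011). Neither is any spectral risk measure other than the mean, which led Ziegel (2016) to ask whether such forecasts can be ranked soundly at all. The rank loss avoids these theorems because it is not a sum of one-period losses. For the same reason, a forecaster who has seen the early residuals can use later forecasts to influence the ranks. The real question is how much such a forecaster can gain.

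The established way around the obstruction is to ask for more forecasts. Fissler and Ziegel (2016) score a spectral measure with $k$ steps jointly with $k$ quantiles, and Nolde and Ziegel (2017) build comparative backtests on such scores. Frongillo and Kash (2021) show that, under regularity conditions, this dimension cannot be reduced. Bayer and Dimitriadis (2022) and Wang and Yu (2026) dispense with VaR forecasts, but they test whether a single sequence of ES forecasts is adequate. The former use, as we do, the proportionality of VaR and ES in scale models.

Some ingredients of (1.1) have appeared in estimation. Its second sum is the dispersion of Jaeckel (1972), and Rockafellar et al. (2008) relate dispersions of this kind to risk measures in linear regression. The rescaled parameter of LM is a risk parameter in the sense of Francq and Zakoïan (2015). For ES, minimizing (1.1) over a GARCH family amounts to the estimation method of Patton et al. (2019); see Section 2.2. The rank criterion of Andrews (2012) is scale invariant, so it does not assess the level of a forecast.

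The idea that pooling many periods can relax an incentive constraint appears in Jackson and Sonnenschein (2007). Casalaina-Martin et al. (2017) score a single report against several i.i.d. observations. Haghtalab et al. (2024) and Gokul et al. (2026) study approximate truthfulness of calibration measures for sequential probability forecasts. We know of no earlier bound on the manipulability of a loss that uses only ES or spectral risk forecasts.

We obtain three results.

1. The total expected gain from manipulation is bounded in $n$. For ES the bound is explicit, holds in finite samples and needs only a first moment.
2. When the errors have a density, the largest gain converges to
$$\frac{\gamma}{2\rho^2}\{(1+\rho)\log(1+\rho)-\rho\},$$
where $\gamma=\gamma(\varphi)$ and $\rho=\rho(\varphi)$ are two constants that LM introduced to describe their estimator.
3. When the error distribution changes over time, we give a necessary and sufficient condition for the existence of a loss that is consistent there and also under i.i.d. errors. Whenever such a loss exists, the rank loss is one.

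### 1.2 A motivating example

A supervisor receives daily forecasts of ES with tail probability $0.025$. For errors of unit variance, the correct forecast is $2.34\sigma_t$ under the normal distribution and $2.83\sigma_t$ under the double exponential. The supervisor knows neither $\sigma_t$ nor $F$, and so cannot convert the forecasts into variances and apply QLIKE.

Suppose that the supervisor uses (1.1). A bank that always reports $90\%$ of the true ES then pays about $0.0058$ per day in the long run. A bank that knows the model and manipulates optimally gains at most $40$ over the whole evaluation period, however long. Under normal errors its largest total gain tends to $3.52$. It achieves this by lowering its report after each VaR exceedance and raising it slightly on the other days.

### 1.3 Outline of the paper

Section 2 introduces the rank loss and the gain from manipulation. Section 3 bounds the gain and finds its limit. Section 4 treats time-varying error distributions, and Section 5 gives a test for comparing two forecasters. Section 6 concludes. All proofs are in Appendix A; they do not use the asymptotic results of LM.

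## 2 The rank loss for the GARCH model

Notations: $\{\mathcal F_t\}$ is the forecaster's information, and $\{X_t\}$ is adapted to it. We write $I(\cdot)$ for an indicator, $\|\cdot\|_p$ for the $L^p$ norm, $C$ for a generic constant, and $\ell(s)=s-1-\log s\ge0$.

**Assumption (A1).** $X_t=\sigma_t\epsilon_t$, where $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable, and $\epsilon_t$ is independent of $\mathcal F_{t-1}$ with a non-degenerate, mean-zero c.d.f. $F$.

**Assumption (A2).** The function $\varphi:(0,1)\to\mathbb R$ is bounded, right-continuous, non-decreasing and not constant.

Assumption (A1) covers the GARCH and GJR models and does not require stationarity.

### 2.1 The central sequence as a gradient

For a c.d.f. $H$ with finite mean and for $x\in\mathbb R^n$, put
$$D(H)=\int_0^1\varphi(u)H^{-1}(u)\,du,\qquad a_k=n\int_{(k-1)/n}^{k/n}\varphi(u)\,du,\qquad L_n(x)=\sum_{k=1}^na_kx_{(k)} .$$
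Thus $L_n(x)/n$ is the value of $D$ at the empirical distribution of $x$, and the second sum in (1.1) is $L_n(X_1/e_1,\dots,X_n/e_n)$.

The target $r_t$ is the value of $D$ at the conditional distribution of $X_t$ given $\mathcal F_{t-1}$. Under (A1), $r_t=D(F)\sigma_t>0$. The variables $\eta_t=X_t/r_t$ are then i.i.d., and their c.d.f. $G$ satisfies $D(G)=1$.

Let $\hat v_t(\theta)$ be the GARCH variance function, and take $e_t=\hat v_t^{1/2}(\theta)$. Wherever the residuals are distinct,
$$\frac{\partial S_n}{\partial\theta}=\frac12\sum_{t=1}^n\frac{\dot{\hat v}_t(\theta)}{\hat v_t(\theta)}\left\{1-a_{R_t}\frac{X_t}{\hat v_t^{1/2}(\theta)}\right\}.$$
This is $\sqrt n/2$ times the central sequence of LM, written with the averaged scores $a_k$ in place of $\varphi(k/(n+1))$.

### 2.2 Examples of the score functions

Adding a constant to $\varphi$ does not change $D$ on mean-zero distributions. On such distributions, every $D$ is therefore a positive multiple of a spectral risk measure.

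**Example 1** (sign score). Here $D$ is the mean absolute deviation about the median.

**Example 2** (Wilcoxon score). For $\varphi(u)=u-1/2$, $D$ is one quarter of Gini's mean difference. The score has no steps, so the construction of Fissler and Ziegel (2016) with finitely many quantiles does not apply.

**Example 3** (ES score). For $\varphi(u)=\tau^{-1}I(u\ge1-\tau)$ with $0<\tau\le1/2$, $D$ is ES. The minimization formula of Rockafellar and Uryasev (2002) gives
$$S_n(e)=\min_{y\in\mathbb R}\sum_{t=1}^n\left\{\log e_t+y+\frac{(X_t-ye_t)_+}{\tau e_t}\right\}.$$
Up to a constant, this is the FZ0 loss of Patton et al. (2019) with VaR forecasts $ye_t$, where $y$ is chosen in hindsight.

### 2.3 Forecasters and their gain

A *forecaster* is a sequence $e$ of positive $\mathcal F_{t-1}$-measurable variables $e_t$ such that $s_t=r_t/e_t$ and $\log s_t$ are integrable. It may depend on $n$, on the true model and on the entire past. Define
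$$\Delta_n(e)={\rm E}\{S_n(e)-S_n(r)\},\qquad \Gamma_n=-\inf_e\Delta_n(e)\ \ge 0 .$$
Thus $\Gamma_n$ is the largest expected gain over truthful reporting, summed over all $n$ periods.

By a *loss* we mean any measurable function $T(e)=T(e_1,\dots,e_n;X_1,\dots,X_n)$. The level-set argument of Osband (1985), applied to the last period, shows that no loss is strictly truthful, even under (A1).

**Proposition 2.1.** *Let (A2) hold. Let $T$ be a loss that is integrable whenever the forecasts and volatilities are non-random. Then there are a model satisfying (A1) and a forecaster $e$ such that ${\rm P}(e\ne r)>0$ and ${\rm E}T(e)\le{\rm E}T(r)$.*

## 3 Manipulating the rank loss

### 3.1 Bounds that need no density

A small gain is informative only if poor forecasts are penalized. We measure the distance between two forecasters by
$$J_n(e,e')={\rm E}\sum_{t=1}^n\log\frac{(e_t+e_t')^2}{4e_te_t'} .$$
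Each summand is non-negative, and is close to $\frac14\log^2(e_t/e_t')$ when $e_t/e'_t$ is near one.

**Theorem 3.1.** *Let (A1) and (A2) hold.*

*(i) Every forecaster satisfies $\Delta_n(e)\ge J_n(e,r)-2\Gamma_n$.*

*(ii) For the ES score, $\Gamma_n\le1/\tau$ whenever $n\tau$ is an integer.*

*(iii) For every score, $\limsup_n\Gamma_n<\infty$ if ${\rm E}\epsilon_t^2<\infty$.*

In case (ii), a forecaster who does as well as the truth in expectation must have $J_n(e,r)\le2/\tau$. Hence the expected number of periods in which the forecast is off by more than a given percentage is bounded in $n$.

### 3.2 The exact limit and the optimal strategy

Write $q_u=G^{-1}(u)$.

**Assumption (A3).** ${\rm E}\epsilon_t^2<\infty$; $G$ has a continuous positive density $g$ with $x^2g(x)$ bounded; and $\int|q_u|\,d\varphi(u)<\infty$.

The last condition holds automatically if $\varphi$ is a Lipschitz function plus finitely many steps. This covers Examples 1–3 and truncated normal scores. Put
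$$\rho=\int_0^1q_u^2\,g(q_u)\,d\varphi(u),\qquad \zeta_t=\int_0^1q_u\{I(\eta_t\le q_u)-u\}\,d\varphi(u),\qquad\gamma={\rm E}\zeta_t^2 .$$
The constants $\rho$ and $\gamma$ are LM's $\rho(\varphi)$ and $\gamma(\varphi)$.

**Theorem 3.2.** *Let (A1)–(A3) hold. Then, as $n\to\infty$,*
$$\Gamma_n\longrightarrow\Gamma:=\frac\gamma2\int_0^1\frac{1-v}{1+\rho v}\,dv=\frac{\gamma}{2\rho^2}\{(1+\rho)\log(1+\rho)-\rho\},\tag{3.1}$$
*where the last expression applies when $\rho>0$. The forecaster*
$$e_t^*=r_t\exp\Big(\sum_{j<t}\frac{\zeta_j}{n+\rho j}\Big)\tag{3.2}$$
*satisfies $\Delta_n(e^*)\to-\Gamma$. Any other forecasters with $\Delta_n(e)\to-\Gamma$ satisfy $J_n(e,e^*)\to0$.*

The limit does not depend on the volatility process. It vanishes if and only if $d\varphi$ is concentrated at $F(0)$, as happens for the sign score with symmetric errors.

### 3.3 Numerical values

For the ES score, let $q=q_{1-\tau}$ be the ratio of VaR to ES. Then
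$$\zeta_t=q\{1-\tau^{-1}I(\eta_t>q)\},\qquad \gamma=q^2(1-\tau)/\tau,\qquad\rho=q^2g(q)/\tau .$$
Suppose that the upper tail of mass $\tau$ is tightly concentrated and that the density has a deep trough at $q$. In the limit $q\to1$ and $\rho\to0$, so $\Gamma\to(1-\tau)/(4\tau)$. The order $1/\tau$ in Theorem 3.1(ii) is therefore sharp.

**Table 1.** Values computed from (3.1).

| Score | Errors | $\rho$ | $\gamma$ | $\Gamma$ |
|---|---|---|---|---|
| Sign | normal | $0$ | $0$ | $0$ |
| Wilcoxon | normal | $1/2$ | $2/\sqrt3-1$ | $0.033$ |
| ES, $\tau=0.05$ | normal | $2.71$ | $12.1$ | $1.77$ |
| ES, $\tau=0.025$ | normal | $3.84$ | $27.4$ | $3.52$ |
| ES, $\tau=0.025$ | double exponential | $2.25$ | $21.9$ | $3.42$ |

By (3.2), ${\rm E}\sum_t\log^2(e_t^*/r_t)\to\gamma\{\rho-\log(1+\rho)\}/\rho^2$. For normal errors and $\tau=0.025$ this limit is $4.2$. The root mean square distortion of $e^*$ is then about $13\%$ for $n=250$ and $4\%$ for $n=2500$. The incentive is thus material over one trading year, although it fades at the rate $n^{-1/2}$.

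## 4 Errors whose distribution changes over time

We now drop (A1). The main tool is an inequality for L-statistics of martingale differences.

**Theorem 4.1.** *Let (A2) hold. There are numbers $d_n\to0$, depending only on $\varphi$, with the following property. For every martingale difference sequence $x_1,\dots,x_n$ with conditional c.d.f.'s $H_1,\dots,H_n$,*
$${\rm E}L_n(x)\ge(1-d_n)\sum_{t=1}^n{\rm E}D(H_t).\tag{4.1}$$
*For the ES score one can take $d_n=\{6/(n\tau)\}^{1/2}$.*

The conditional scales are unrestricted, so (4.1) covers forecasters who raise the stakes without limit on rare events.

The ES bound has the right order. If the $x_t$ are centred Bernoulli$(\tau)$ variables with $N$ successes, then $L_n(x)=n(1-\tau)-(n\tau-N)_+/\tau$. The relative deficit in (4.1) is then asymptotic to $\{2\pi n\tau(1-\tau)\}^{-1/2}$.

Let $\mathcal G$ be a set of mean-zero distributions with $D(G)=1$. A *$\mathcal G$-model* is an adapted process $X_t=r_t\eta_t$ in which $r_t>0$ is $\mathcal F_{t-1}$-measurable and the conditional distribution of $\eta_t$ always lies in $\mathcal G$. Assumption (A1) is the case of a singleton.

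Call losses $\{T_n\}$ *consistent on $\mathcal G$* if, in every $\mathcal G$-model and for every positive constant $c\ne1$, we have ${\rm E}\{T_n(cr)-T_n(r)\}>0$ for all large $n$. This asks only that the truth should eventually beat its constant multiples.

**Theorem 4.2.** *Under (A2), the following are equivalent.*

*(a) Some sequence of losses is consistent on $\mathcal G$ and in every model satisfying (A1).*

*(b) For every $u\in(0,1)$ in the support of $d\varphi$, the members of $\mathcal G$ have a common $u$-quantile.*

*(c) In every $\mathcal G$-model, for every $n$ and every forecaster, the rank loss satisfies*
$$\frac{\Delta_n(e)}n\ge\frac{1-2d_n}{n}\sum_{t=1}^n{\rm E}\,\ell(r_t/e_t)-2d_n .$$

For ES, condition (b) says that the ratio of VaR to ES is constant. The error distribution may otherwise vary freely. No loss that is valid in all scale models is valid on a larger class $\mathcal G$.

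When (b) fails, the rank loss still errs towards caution. The factor $c$ that minimizes $\Delta_n(ce)$ is ${\rm E}L_n(X/e)/n$. By (4.1), this factor is at least $(1-d_n)\,n^{-1}\sum_t{\rm E}(r_t/e_t)$. A forecaster whose average ratio $r_t/e_t$ exceeds $1/(1-d_n)$ therefore benefits from raising all forecasts.

## 5 Application of the rank loss to comparative backtesting

Split $Kn$ observations into $K\ge2$ consecutive blocks of length $n$. Let $T_i$ be the value of $S_n(e)-S_n(e')$ on block $i$. A standard linearization of L-statistics justifies the block $t$-test of Ibragimov and Müller (2010). For a c.d.f. $H$, put $V_H(x)=\int_0^x\varphi(H(y))\,dy$.

**Proposition 5.1.** *Let (A2) hold, and assume the following.*

- *The sequence $(X_t/e_t,\,X_t/e_t',\,\log(e_t/e_t'))$ is strictly stationary and geometrically strongly mixing, with a finite moment of some order above two.*
- *The c.d.f.'s $H$ and $H'$ of its first two components are strictly increasing.*
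- *The sequence $\log(e_t/e_t')+V_H(X_t/e_t)-V_{H'}(X_t/e_t')$ has positive long-run variance.*

*Put $\vartheta={\rm E}\log(e_t/e_t')+D(H)-D(H')$. As $n\to\infty$, the Student statistic of $T_1-n\vartheta,\dots,T_K-n\vartheta$ converges in distribution to $t_{K-1}$. If (A1) holds and $e'=r$, then $\vartheta\ge{\rm E}\,\ell(r_t/e_t)$, which is positive unless $e=r$ almost surely.*

The resulting test of $\vartheta=0$ uses only the observations and the two sequences of risk forecasts.

## 6 Conclusion

The scale constant in LM's R-estimator is a spectral risk measure, and their central sequence is the gradient of a loss for forecasts of that measure. In scale models, the gain from manipulating this loss stays bounded, and (3.1) gives its limit.

Two questions remain open. We have not treated unbounded scores. Nor do we know whether another loss can keep a penalty like that of Theorem 3.1(i) while making the gain tend to zero.

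## Appendix A: Proofs

We begin with four standard facts.

**Fact 1.** By the rearrangement inequality, $L_n(x)$ is the maximum of $\sum_ta_{\pi(t)}x_t$ over permutations $\pi$. In particular, $L_n$ is convex.

**Fact 2.** Let $\chi_u(x)=\max_{u-1\le b\le u}bx$ be the check function. For mean-zero $H$,
$$D_u(H):=\int_u^1H^{-1}(v)\,dv=\min_y\int\chi_u(x-y)\,dH(x),\qquad D(H)=\int D_u(H)\,d\varphi(u).$$
The minimizers are the $u$-quantiles of $H$. The function $u\mapsto D_u(H)$ is concave and continuous, and vanishes at $0$ and $1$. It is positive on $(0,1)$ if $H$ is non-degenerate. Likewise, with $A_u(x)=\min_y\sum_t\chi_u(x_t-y)$,
$$L_n(x)=\Big(\int_0^1\varphi\Big)\sum_tx_t+\int A_u(x)\,d\varphi(u).\tag{A.1}$$

**Fact 3.** Let $G_0$ and $G_1$ have mean zero and $D(G_0)=D(G_1)=1$. Suppose that they have no common $u_0$-quantile, for some $u_0$ in the support of $d\varphi$. Then $D((G_0+G_1)/2)>1$. Indeed, by Fact 2, $D_u$ of the mixture is at least the average of $D_u(G_0)$ and $D_u(G_1)$. The inequality is strict at $u_0$, and hence near $u_0$.

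**Fact 4.** Let $x_t$ be adapted, with conditional c.d.f. $H_t$. After adding independent randomizers to the filtration, we can write $x_t=H_t^{-1}(U_t)$, where $U_t$ is uniform, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. This enlargement changes no conditional distribution and excludes no forecaster.

**Idea of the proofs.** By Fact 1, any assignment of scores to periods gives a lower bound on the loss of every forecaster. For Theorem 3.1 we assign scores by the ranks of the true errors. For Theorem 3.2 we assign them by the ranks produced by $e^*$, and verify that $e^*$ satisfies the first-order conditions. Theorem 4.1 controls the rare events on which these bounds are weak. We prove it first, using weights that are constructed backwards in time.

### Proof of Theorem 4.1

Fix $u\in(0,1)$ and $h>0$. Put
$$w=\min(u,1-u),\qquad\psi_t=u-I(U_t\le u),\qquad\Sigma=\sum_t{\rm E}D_u(H_t).$$
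Let $\Pi$ be the projection onto $[-h,h]$. The kernel $z\mapsto\Pi(z+\psi_t)$ is Feller on a compact interval, so it has a stationary law. Draw $Z_n$ from this law, independently of $\mathcal F_n$. For $t=n,\dots,1$, define
$$Z_{t-1}=\Pi(Z_t+\psi_t),\qquad b_t=Z_{t-1}-Z_t,\qquad o_t=\psi_t-b_t .$$
Then $b_t\in[u-1,u]$, $|\sum_tb_t|\le2h$, and $Z_t$ is independent of $\mathcal F_t$.

We bound the overshoot $o_t$ by the moment balance familiar from queueing theory. We have $Z_t+\psi_t=Z_{t-1}+o_t$ and $Z_{t-1}o_t=h|o_t|$. Comparing first and second moments and using stationarity gives
$${\rm E}o_t=0,\qquad 2h\,{\rm E}|o_t|\le u(1-u).$$
Now ${\rm E}(o_t\mid\mathcal F_t)$ is a mean-zero function of the two-valued variable $\psi_t$, so it equals $c\psi_t$ for a constant $c$. Since ${\rm E}|\psi_t|=2u(1-u)$, we have $|c|\le1/(4h)$. Also ${\rm E}(x_t\psi_t\mid\mathcal F_{t-1})=D_u(H_t)$. Therefore
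$${\rm E}\sum_tb_tx_t\ge\Big(1-\frac1{4h}\Big)\Sigma .$$

Let $\hat y$ attain $A_u=A_u(x)$. The definition of $\chi_u$ and the bound $\chi_u(x)\ge w|x|$ give
$$A_u\ge\sum_tb_tx_t-2h|\hat y|,\qquad n|\hat y|\le A_u/w+\sum_t|x_t| .$$
Any mean-zero $Y$ satisfies ${\rm E}|Y|\le2{\rm E}|Y-y|$ for all $y$, so $\sum_t{\rm E}|x_t|\le2\Sigma/w$. Combining these bounds,
$${\rm E}A_u\ge\Big(1-\frac1{4h}\Big)\Sigma-\frac{2h}{nw}({\rm E}A_u+2\Sigma).$$
Take $h=(nw/24)^{1/2}$. If ${\rm E}A_u\le\Sigma$, the last display and $A_u\ge0$ give
$${\rm E}A_u\ge\{1-d_n(u)\}\Sigma,\qquad d_n(u)=\min\{1,(6/(nw))^{1/2}\}.$$
If ${\rm E}A_u>\Sigma$, this inequality is trivial. In view of (A.1), the ES case follows.

For a general score, let $m(H)=\min_y\int|x-y|\,dH(x)$. Then $w\,m(H)\le D_u(H)\le m(H)$. Integration against $d\varphi$ gives (4.1) with
$$d_n=\int d_n(u)\,d\varphi(u)\Big/\int\min(u,1-u)\,d\varphi(u).$$
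This tends to zero by dominated convergence. ∎

### Proof of Theorem 4.2

(b)⇒(c). Bound $A_u(\eta)$ above by taking $y$ to be the common $u$-quantile. Fact 2 then gives ${\rm E}L_n(\eta)\le n$.

The conditional means of $|\eta_t|$ are bounded by $2/\int\min(u,1-u)\,d\varphi(u)$. So $x_t=s_t\eta_t$ is a martingale difference sequence, and $D(H_t)=s_t$. By (4.1),
$$\Delta_n(e)\ge\sum_t{\rm E}\{(1-d_n)s_t-1-\log s_t\}.$$
The summand equals $(1-2d_n)\ell(s_t)+d_n(s_t-2\log s_t)-2d_n$. Since $s>2\log s$, (c) follows.

(c)⇒(a). Singletons satisfy (b), and hence (c). The rank loss therefore has both consistency properties.

(a)⇒(b). Suppose that (b) fails at $u_0$. Sets of $u_0$-quantiles are compact intervals, so two members $G_0,G_1$ of $\mathcal G$ have disjoint ones. By Fact 3, $\kappa=D((G_0+G_1)/2)>1$.

Draw each $X_t$ from $G_0$ or $G_1$ according to an independent fair coin that is revealed at time $t-1$. This is a $\mathcal G$-model with $r_t\equiv1$. In its natural filtration, the same sequence satisfies (A1) with $r_t\equiv\kappa$. Consistency would require ${\rm E}\{T_n(\kappa,\dots,\kappa)-T_n(1,\dots,1)\}$ to be both positive and negative for large $n$. ∎

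### Proof of Proposition 2.1

Take $u_0$ in the support of $d\varphi$. Choose mean-zero asymmetric two-sided exponential laws with $G_0(0)<u_0<G_1(0)$, rescaled so that $D(G_i)=1$. Their $u_0$-quantiles have opposite signs. By Fact 3, $G_2=(G_0+G_1)/2$ has $\kappa=D(G_2)>1$. For $y\in\mathbb R^{n-1}$, put
$$h_i(y)=\int\{T(1,\dots,1,\kappa;y,x)-T(1,\dots,1;y,x)\}\,dG_i(x).$$

Suppose that $h_i\le0$ on a set of positive Lebesgue measure, for $i=0$ or $i=1$. Let the $X_t$ be i.i.d. $G_i$, so that $r_t\equiv1$. Changing the last forecast to $\kappa$ on that set does not increase the expected loss.

Otherwise $h_2=(h_0+h_1)/2>0$ almost everywhere. Take $F=G_2$, with $\sigma_t=1/\kappa$ for $t<n$ and $\sigma_n=1$. Then $r=(1,\dots,1,\kappa)$, and the forecaster $(1,\dots,1)$ does strictly better. ∎

### Lemmas A.1–A.3

Assume (A1) and (A2). Write $\eta_t=G^{-1}(U_t)$ and $D_u=D_u(G)$. For a given forecaster, let $R_t$ be the rank of $s_t\eta_t$, with ties broken by $U_t$, and put
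$$m_t={\rm E}(a_{R_t}s_t\eta_t\mid\mathcal F_{t-1}).$$
Let $\pi_k(u)=(1-|nu-k|)_+$ for $0\le k\le n$. These weights sum to one, and $a_i=\varphi(0+)+\int\sum_{k<i}\pi_k(u)\,d\varphi(u)$. Since $\eta_t$ has mean zero,
$$m_t=\int\sum_k\pi_k(u)\,m_{tk}\,d\varphi(u),\qquad m_{tk}={\rm E}\{s_t\eta_tI(R_t>k)\mid\mathcal F_{t-1}\}.\tag{A.2}$$

Let $B_{tk}$ be the $k$-th smallest of $\{U_j:j\ne t\}$, with $B_{t0}=0$ and $B_{tn}=1$. For the truthful forecaster, $R_t>k$ means $U_t>B_{tk}$. Integrating out $U_t$ gives
$$m_{tk}={\rm E}(D_{B_{tk}}\mid\mathcal F_{t-1})\qquad\text{when }e=r.\tag{A.3}$$

**Lemma A.1.** *If ${\rm E}\eta_t^2<\infty$, then $\|D_{B_{tk}}-D_u\|_4\le Cn^{-1/2}$ for all $n,t,u,k$ with $|k-nu|\le1$.*

*Proof.* Markov's inequality gives $|q_v|\le\|\eta_t\|_2\{v^{-1/2}+(1-v)^{-1/2}\}$. Hence
$$|D_v-D_u|\le C\big(|\sqrt v-\sqrt u|+|\sqrt{1-v}-\sqrt{1-u}|\big).$$
For $0<k<n$, the variable $B=B_{tk}$ is Beta$(k,n-k)$. It has mean $k/n$, variance at most $k/n^2$ and kurtosis at most $9$. Therefore
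$$\|\sqrt B-\sqrt{k/n}\|_4\le\|B-k/n\|_4\big/\sqrt{k/n}\le\sqrt{3/n}.$$
For $k\in\{0,n\}$ the left side is zero. Also $|\sqrt{k/n}-\sqrt u|\le n^{-1/2}$. The same bounds apply to $1-B$. ∎

The next lemma says that a forecaster with $m_t$ close to one is nearly optimal among all forecasters.

**Lemma A.2.** *Let $e^\circ$ be forecasters, depending on $n$, with associated $s_t^\circ$ and $m_t$. Suppose that, for some $K$ and all $t\le n$,*
$$|\log s_t^\circ|\le K,\qquad m_t\ge-K/n,\qquad\|s_t^\circ-1\|_4+\|m_t-1\|_4\le Kn^{-1/2}.\tag{A.4}$$
*Then $\Gamma_n\le-\Delta_n(e^\circ)+2\sum_t{\rm E}(m_t-1)^2+o(1)$.*

*Proof.* Take any forecaster $e$, and put $y_t=s_t/s_t^\circ$. Fact 1, applied with the ranks of $e^\circ$, and Theorem 4.1 give
$${\rm E}L_n(s\eta)\ge\sum_t{\rm E}\,y_tm_t,\qquad {\rm E}L_n(s\eta)\ge(1-d_n)\sum_t{\rm E}\,y_ts_t^\circ .$$
The first is an equality for $e=e^\circ$. Let $K'=2(K+1)\exp(K)$ and
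$$\tilde m_t=(1-K'/n)\,m_t+(K'/n)(1-d_n)s_t^\circ .$$
For large $n$ we have $\tilde m_t\ge1/n$. Moreover, $\max_t\|\tilde m_t-m_t\|_4=o(1/n)$.

Combine the two inequalities with weights $1-K'/n$ and $K'/n$, and use $ym-\log y\ge1+\log m$. This gives
$$\Delta_n(e)-\Delta_n(e^\circ)\ge\sum_t{\rm E}(1+\log\tilde m_t-m_t)=-\sum_t{\rm E}\,\ell(\tilde m_t)+o(1),$$
where the right side does not depend on $e$.

Finally, $\ell(m)\le2(m-1)^2$ for $m\ge1/2$, and $\ell(m)\le\log n$ for $1/n\le m<1/2$. The fourth-moment bound gives ${\rm P}(\tilde m_t<1/2)=O(n^{-2})$ uniformly in $t$. Hence $\sum_t{\rm E}\,\ell(\tilde m_t)\le2\sum_t{\rm E}(m_t-1)^2+o(1)$. ∎

**Lemma A.3.** *Let (A1)–(A3) hold. For $0\le\lambda\le1$, consider the forecaster with*
$$s_t=\exp\Big(-\lambda\sum_{j<t}\frac{\zeta_j}{n+\rho j}\Big).$$
*Then (A.4) holds with $K$ free of $\lambda$. Moreover, with $W_t=n^{-1/2}\sum_{j<t}\zeta_j$, for each $\lambda$,*
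$$\max_{t\le n}\big\|\sqrt n(m_t-1)-(1-\lambda)W_t\big\|_2\to0 .$$

*Proof.* Put $\delta_j=\sqrt n\log s_j$ and $\bar\delta=n^{-1}\sum_j\delta_j$. The $\zeta_j$ are bounded, centred and i.i.d. So $|\log s_j|\le C$, and Doob's inequality gives $\|\max_j|\delta_j|\|_4\le C$. This proves the conditions on $s_t$ in (A.4).

Let $\Lambda(y)=\int_y^\infty xg(x)\,dx\ge0$, so that $\Lambda(q_v)=D_v$. We use two observations.

- Since $x^2g(x)$ is bounded, the integral of $|x|g(x)$ between $y$ and $y\exp(h)$ is at most $C|h|$.
- If each number in a list is multiplied by a factor in $[\exp(-h),\exp(h)]$, then so is each order statistic.

*Step 1: removing the effect of $\eta_t$ on later forecasts.* Fix $t$, and let $s_j'$ be $s_j$ with $\zeta_t$ replaced by zero. Then $|\log(s_j'/s_j)|\le C/n$. Let $Y_k$ be the $k$-th smallest of $\{s_j'\eta_j:j\ne t\}$, with $Y_0=-\infty$ and $Y_n=\infty$.

The indicators $I(R_t>k)$ and $I(\eta_t>Y_k/s_t)$ agree unless $\eta_t$ lies between the points $\exp(\pm C/n)Y_k/s_t$. Since $\eta_t$ is independent of $(\mathcal F_{t-1},Y_k)$,
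$$\big|m_{tk}-s_t{\rm E}\{\Lambda(Y_k/s_t)\mid\mathcal F_{t-1}\}\big|\le C/n.\tag{A.5}$$
By (A.2), it follows that $m_t\ge-C/n$.

*Step 2: a uniform bound.* For $|k-nu|\le1$, put $\xi=\sqrt n\{\Lambda(Y_k/s_t)-D_u\}$. The two observations give
$$|\Lambda(Y_k/s_t)-D_{B_{tk}}|\le C\max_j|\log s_j'| .$$
Lemma A.1 now shows that $\|\xi\|_4\le C$, uniformly in $n,t,u,k,\lambda$. Together with (A.2), (A.5) and $\int D_u\,d\varphi(u)=1$, this gives $\|m_t/s_t-1\|_4\le Cn^{-1/2}$. The proof of (A.4) is complete.

*Step 3: the limit for fixed $u$.* We adapt the argument of Ghosh (1971). Let $t=t_n$ and $k=k_n$ be arbitrary, with $|k-nu|\le1$. Write $q=q_u$ and $M_n=n^{-1/2}\sum_{j\le n}\{I(\eta_j\le q)-u\}$.

For fixed $z$, the $\mathcal F_{j-1}$-measurable thresholds $y_j=(q+zn^{-1/2})/s_j'$ satisfy
$$\max_j|\sqrt n(y_j-q)-(z-q\delta_j)|=o_{\rm P}(1).$$
The variables $I(\eta_j\le y_j)-I(\eta_j\le q)-\{G(y_j)-u\}$ are martingale differences. Their variances are at most ${\rm E}\max_j|G(y_j)-u|$, which tends to zero. So the count $N(z)=\sum_{j\ne t}I(\eta_j\le y_j)$ satisfies
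$$n^{-1/2}\{N(z)-k\}=M_n+g(q)(z-q\bar\delta)+o_{\rm P}(1).$$
By monotonicity in $z$, this holds uniformly on compact sets.

Now $\sqrt n(Y_k-q)\le z$ if and only if $N(z)\ge k$, and both $M_n$ and $\bar\delta$ are tight. It follows that $\sqrt n(Y_k-q)=q\bar\delta-M_n/g(q)+o_{\rm P}(1)$. Since $\Lambda'(q)=-qg(q)$,
$$\xi=q^2g(q)(\delta_t-\bar\delta)+qM_n+o_{\rm P}(1).$$
The remainder is bounded in $L^4$, so it tends to zero in $L^2$. Because $t_n$ and $k_n$ were arbitrary, the convergence is uniform in $t$ and $k$.

*Step 4: integration over $u$.* The $L^2$ norm of the remainder is at most $C(1+|q_u|)$, which is $d\varphi$-integrable. By (A.2), (A.5) and dominated convergence,
$$\sqrt n(m_t/s_t-1)=\rho\{\delta_t-{\rm E}(\bar\delta\mid\mathcal F_{t-1})\}+W_t+o(1)$$
in $L^2$, uniformly in $t$. The $L^4$ bounds show that $m_t-1=(m_t/s_t-1)+\log s_t+O(1/n)$ in $L^2$. Hence, in the same sense,
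$$\sqrt n(m_t-1)=(1+\rho)\delta_t-\rho\,{\rm E}(\bar\delta\mid\mathcal F_{t-1})+W_t+o(1).$$
The variable $\zeta_j$ enters exactly $n-j$ of the $\delta_i$. So the first two terms on the right add up to
$$-\lambda\sqrt n\sum_{j<t}\frac{1+\rho-\rho(1-j/n)}{n+\rho j}\,\zeta_j=-\lambda W_t .$$
This proves the lemma. ∎

### Proof of Theorem 3.1

(i) Given forecasters $e$ and $e'$, let $\bar e$ correspond to $\bar s_t=(s_t+s_t')/2$. Convexity of $L_n$ gives
$$\Delta_n(e)+\Delta_n(e')\ge2\Delta_n(\bar e)+J_n(e,e')\ge J_n(e,e')-2\Gamma_n.\tag{A.6}$$
Take $e'=r$.

(ii) Put $u=1-\tau$, $k=nu$ and $B=B_{tk}$. Since $D(G)=1$, we have $D_u=\tau$. By (A.2) and (A.3), the truthful forecaster has $m_t={\rm E}(D_B/D_u\mid\mathcal F_{t-1})>0$. Fact 1 and Jensen's inequality give, for every $e$,
$$\Delta_n(e)\ge\sum_t{\rm E}\{(s_t-1)m_t-\log s_t\}\ge-\sum_t{\rm E}\,\ell(m_t)\ge-n\,{\rm E}\,\ell(D_B/D_u).$$

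By concavity, $D_v/v$ is non-increasing and $D_v/(1-v)$ is non-decreasing. So $D_B/D_u$ lies between $B/u$ and $(1-B)/(1-u)$. As $\ell$ is convex and non-negative,
$$\ell(D_B/D_u)\le\ell(B/u)+\ell\{(1-B)/(1-u)\}.$$
Since $B$ is Beta$(k,n-k)$,
$${\rm E}\,\ell(B/u)=\sum_{j=k}^{n-1}\frac1j-\log\frac nk\le\frac1k-\frac1n .$$
In the same way, the second term has mean at most $1/(n-k)-1/n$. Thus
$$\Gamma_n\le\frac1{1-\tau}+\frac1\tau-2\le\frac1\tau .$$

(iii) For the truthful forecaster, (A.2), (A.3) and Lemma A.1 give $m_t\ge0$ and $\|m_t-1\|_4\le Cn^{-1/2}$. Apply Lemma A.2 with $e^\circ=r$. ∎

### Proof of Theorem 3.2

Write $s_t^\lambda$ and $m_t^\lambda$ for the quantities in Lemma A.3. The value $\lambda=0$ gives $r$, and $\lambda=1$ gives $e^*$. Lemma A.3 yields $\sum_t{\rm E}(m_t^1-1)^2\to0$. By Lemma A.2,
$$-\Delta_n(e^*)\le\Gamma_n\le-\Delta_n(e^*)+o(1).$$

It remains to evaluate $\Delta_n(e^*)$. The map $\lambda\mapsto L_n(s^\lambda\eta)$ is Lipschitz, with an integrable Lipschitz constant. For each $\lambda$ there are almost surely no ties, because $G$ is continuous. Differentiation in $\lambda$ and Fubini's theorem give
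$$\Delta_n(e^*)=\int_0^1\sum_t{\rm E}\{(m_t^\lambda-1)\log s_t^1\}\,d\lambda .$$
By Lemma A.3, the integrand is uniformly bounded and equals
$$\frac{1-\lambda}{\sqrt n}\sum_t{\rm E}(W_t\log s_t^1)+o(1)=-(1-\lambda)\frac\gamma n\sum_{j=1}^{n}\frac{n-j}{n+\rho j}+o(1).$$
This tends to $-2(1-\lambda)\Gamma$. Hence $\Delta_n(e^*)\to-\Gamma$ and $\Gamma_n\to\Gamma$. The last assertion of the theorem follows from (A.6) with $e'=e^*$. ∎

### Proof of Proposition 5.1

Let $H_n$ be the empirical c.d.f. of $x_t=X_t/e_t$ on one block, and put $\Psi(u)=\int_0^u\varphi$. Extend $\varphi$ to $[0,1]$ by its limits. Then
$$D(H_n)-D(H)=-\int\{\Psi(H_n)-\Psi(H)\}\,dx=\frac1n\sum_t\{V_H(x_t)-{\rm E}V_H(x_t)\}-\mathcal R_n,$$
where $0\le\mathcal R_n\le\int|\varphi(H_n)-\varphi(H)|\,|H_n-H|\,dx$.

Choose $p>2$ below the order of the assumed moment. Davydov's covariance inequality gives
$$\sqrt n\,\|H_n(x)-H(x)\|_2\le C\,[H(x)\{1-H(x)\}]^{1/p},$$
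and the right side is integrable in $x$. Since $H$ is strictly increasing, $\|\varphi(H_n(x))-\varphi(H(x))\|_2\to0$ for all but countably many $x$. The Cauchy–Schwarz inequality and dominated convergence give $\sqrt n\,{\rm E}\mathcal R_n\to0$. The same argument applies to $e'$.

So $T_i-n\vartheta$ equals, up to $o_{\rm P}(\sqrt n)$, the centred block sum of the sequence in the third assumption. A stationary, geometrically strongly mixing sequence with a moment of order above two and positive long-run variance obeys Donsker's theorem (Herrndorf, 1984). The $K$ normalized block sums are therefore asymptotically i.i.d. normal, which gives the $t_{K-1}$ limit.

Finally, under (A1), the rearrangement inequality gives $D(H)\ge{\rm E}\{\varphi(U_t)s_t\eta_t\}={\rm E}s_t$. For $e'=r$ we have $D(H')=1$, and so $\vartheta\ge{\rm E}\,\ell(s_t)$. ∎
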